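# The Time Window Needed for Near-Optimal Attacks on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the Attacker must randomize in the continuous patrolling game on trees. For attacks of duration $\alpha$, Bui and Lidbetter obtained $\varepsilon$-optimal strategies by spreading the start time over a window of length $3\alpha/\varepsilon$. We prove that the shortest window that suffices for all trees has length $(1/\pi+o(1))\,\alpha\ln(1/\varepsilon)$ as $\varepsilon\to0$. The lower bound is given by comb-shaped trees that depend on $\varepsilon$. The matching strategy correlates the time of the attack with its location, and this is necessary. If the two are independent, the worst-case window has order $\alpha/\sqrt\varepsilon$, and if the time is also uniform, it has order $\alpha/\varepsilon$. We also construct trees on which any exactly optimal attack strategy needs a window at least linear in the number of leaves.

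**Keywords:** patrolling, zero-sum games, trees, finite horizon

## 1 Introduction

The continuous patrolling game of Alpern et al. (2016) models the protection of a network $Q$ against an attack that takes time $\alpha$. The Attacker decides where and when to strike, and a unit speed Patroller wins if she passes that point while the attack is under way. Alpern et al. (2022) conjectured a formula for the value on trees. Bui and Lidbetter (2022) proved it, using an attack strategy whose start time is uniform on $[0,T]$ and which is $\varepsilon$-optimal for $T=3\alpha/\varepsilon$. In this paper we find how far this window can be shortened. In the worst case over all trees, the necessary and sufficient length is
$$T=\Big(\frac1\pi+o(1)\Big)\,\alpha\ln\frac1\varepsilon .$$

The idea behind both bounds is to look at the frequencies present in the timing of the attack. If a subtree near the leaves has length $L\le\alpha/2$ and can be toured in two orders, the Patroller can exploit the frequency $\pi/L$ by switching between them. On a tree with many such subtrees, the Attacker must therefore almost avoid all frequencies above $2\pi/\alpha$. Within a window of length $T$, he can do so only up to an error of about $e^{-\pi T/\alpha}$. Conversely, lower frequencies can be balanced on every tree, with estimates that do not depend on its shape.

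Garrec (2019) proved that the game has a value and that the Attacker has $\varepsilon$-optimal strategies. Alpern et al. (2022) found optimal attack strategies for special trees, using a different time distribution at each leaf. They remarked that in all the cases they had examined, the attacks could be finished by time $4\mu$, where $\mu$ is the length of the network. We show that this fails on a tree with eight leaves. For general trees, $3\alpha/\varepsilon$ is the best earlier window we know of that is independent of the tree. Our strategy is a frequency-dependent form of the Equal Branch Density (EBD) distribution of Gal (1979). A related recursion, which equalizes depth-first searches under a multiplicative payoff, appears in Lidbetter (2020). We also borrow two devices from signal processing: the substitution behind the Dolph–Chebyshev window (Dolph, 1946; van der Maas, 1954), and the Kaiser window (see Kaiser and Schafer, 1980).

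Section 2 gives the definitions and states the main theorem. In Section 3 we introduce combs and prove the lower bounds for unrestricted strategies. In Section 4 we construct the matching attack strategy. Section 5 treats strategies that choose time and place independently, and Section 6 concludes.

The result matters when the opportunity to attack is limited in time. On any tree, the cost of this limit to the Attacker decays exponentially in $T/\alpha$, provided he coordinates time and place.

## 2 Background and Definitions

In this section we fix notation, recall what is known for trees, and state our main theorem.

Let $Q$ be a finite tree with length measure $\lambda$, metric $d$ and total length $\mu$, and let $0<\alpha\le2\mu$. A *patrol* is a 1-Lipschitz path $S:[0,\infty)\to Q$. It intercepts the attack at $y$ starting at time $t\geq 0$ if $y\in S([t,t+\alpha])$. For a mixed attack strategy $\mathcal A$, let $P(\mathcal A)$ be the supremum over all patrols of the probability of interception.

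The *extremity set* $E$ consists of the points interior to arcs whose removal leaves a component of length less than $\alpha/2$. We use the following facts (Bui and Lidbetter, 2022, Section 3.1 and Theorem 11).

**Proposition 1.**

(i) The value of the game is $v^*=\alpha/(\mu+\lambda(E))$.

(ii) The tree is the union of a *core* $E^0$ of length $\mu-\lambda(E)$, possibly empty, and subtrees $E^1,\dots,E^k$, each of length at most $\alpha/2$. For $j\geq 1$, the subtree $E^j$ is the closure of a component of $Q-\{o_j\}$ for some point $o_j$, called its *local root*. The sets $E^0$ and $E^j-\{o_j\}$, $j=1,\dots,k$, are pairwise disjoint.

**Definition 2.** The *excess* of $\mathcal A$ is $P(\mathcal A)-v^*$. The strategy has *window* $T$ if it always starts the attack in $[0,T]$. Let
$$\Delta(\tau)=\sup_{Q,\alpha}\ \inf\{P(\mathcal A)-v^*:\ \mathcal A\text{ has window }\tau\alpha\},$$
where the supremum is over all trees and attack durations. Define $\Delta_{\rm ind}(\tau)$ in the same way, allowing only strategies whose start time is independent of the location. Define $\Delta_{\rm unif}(\tau)$ by requiring in addition that the start time be uniform on $[0,\tau\alpha]$.

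Bui and Lidbetter's proof gives $\Delta(\tau)\le\Delta_{\rm ind}(\tau)\le\Delta_{\rm unif}(\tau)\le3/\tau$.

**Theorem 3.** As $\tau\to\infty$,
$$\Delta(\tau)=e^{-(\pi+o(1))\tau},\qquad \Delta_{\rm ind}(\tau)=\Theta(\tau^{-2}),\qquad \Delta_{\rm unif}(\tau)=\Theta(\tau^{-1}).$$

The first statement follows from Theorems 9 and 16, and the other two from Propositions 17 and 18.

In all the proofs we scale length and time so that $\alpha=2$. We describe an attack by its location $y$ and the midpoint $u$ of its time interval
$$W_u=[u-1,u+1].$$
After a shift of time, having window $\tau\alpha$ means that $|u|\le\tau$, and we may regard patrols as defined on all of $\mathbb R$. We write $|I|$ for the Lebesgue measure of $I\subseteq\mathbb R$, and $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$.

## 3 Lower Bounds on the Window

In Subsection 3.1 we show that a nearly optimal attack must leave the Patroller nearly indifferent between certain tours. We apply this to combs in Subsection 3.2, and deduce the exponential lower bound in Subsection 3.3.

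### 3.1 Rounds and Gains

Fix a node $O$ that is not a leaf. A *round* is a 1-Lipschitz path $\sigma:[-1,1]\to Q$ from $O$ to $O$ that visits each leaf at most once.

For each point $y$, choose a leaf $\ell(y)$ such that $y$ lies on the path from $O$ to $\ell(y)$, making the same choice throughout each arc. Given an attack strategy and a leaf $\ell$, put
$$h_\ell(t)=\Pr\big(\ell(y)=\ell\text{ and }t\in W_u\big).$$
The *gain* of a round $\sigma$ is $g_\sigma(t)=\sum_\ell h_\ell(t+t_\ell)$. Here the sum is over the leaves visited by $\sigma$, and $t_\ell\in(-1,1)$ is the time of the visit. Let $m(\sigma)$ be the probability that $\ell(y)$ is one of these leaves. Then $\int g_\sigma=2m(\sigma)$.

**Lemma 4.** Every round $\sigma$ satisfies $P(\mathcal A)\ge m(\sigma)$. Moreover, suppose the leaves are split into two classes, and for $j=1,2$ the rounds $\sigma_j,\sigma_j'$ visit only leaves of class $j$. Then
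$$P(\mathcal A)\ge\sum_{j=1}^2\left(\frac{m(\sigma_j)+m(\sigma_j')}4+\frac{\|g_{\sigma_j}-g_{\sigma_j'}\|_1}8\right).$$

**Proof.** A patrol made of consecutive rounds visits $O$ during every $W_u$. If it also visits $\ell(y)$ during $W_u$, it passes through $y$ and intercepts the attack. Repeating $\sigma$ forever now gives the first claim.

For the second, fix $t$ and consider the patrol that performs rounds of class 1 centered at the times $t+4\mathbb Z$ and rounds of class 2 centered at the times $t+2+4\mathbb Z$. At each center it uses whichever of the two given rounds has the larger gain there. Visits to the same leaf are more than 2 apart, so the sum of these gains counts no attack twice. Averaging over $t\in[0,4]$ gives
$$P(\mathcal A)\ge\frac14\sum_{j=1}^2\int\max\{g_{\sigma_j},g_{\sigma_j'}\}.$$
Finally, use $\max\{g,g'\}=(g+g'+|g-g'|)/2$. ∎

### 3.2 Combs

**Definition 5 (comb).** Let $0=L_0<L_1<\dots<L_n=1$ and $0<\eta<\min_j(L_j-L_{j-1})$. Take a path with nodes $z_0,\dots,z_n$ in which the arc $z_{j-1}z_j$ has length $L_j-L_{j-1}-\eta$. At each of $z_1,\dots,z_n$ attach a leaf arc of length $\eta$, called a *tooth*. At $O=z_n$ also attach a leaf arc of length 1, called the *handle*.

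A comb has $n+2$ leaves and length $\mu=2=\alpha$. Every component of $Q-\{O\}$ has length at most 1, so $\lambda(E)=2$ and $v^*=1/2$.

**Lemma 6.** Suppose an attack strategy on a comb has window $\tau\alpha$ and excess $\varepsilon$. Then there are nonnegative integrable functions $H_0,\dots,H_n$ such that $H_n$ vanishes outside $[-\tau-2,\tau+2]$, $\int H_n\ge1-2\varepsilon$, and for all real $\omega$ and $j=1,\dots,n$,
$$\big|\sin(\omega(L_j-\eta))\,\hat H_j(\omega)-\sin(\omega L_j)\,\hat H_{j-1}(\omega)\big|\le4\varepsilon. \tag{1}$$

**Proof.** We define closed paths $C_j$ from $z_j$, parametrized by $[-L_j,L_j]$. The path $C_0$ is the single point $z_0$. The path $C_j$ tours tooth $j$, moves to $z_{j-1}$, follows $C_{j-1}$ and returns to $z_j$. Let $C_j'$ be the same path, except that tooth $j$ is toured last.

Define the gains $H_j$ and $H_j'$ of these paths by the same formula as for rounds. Writing $h_j$ for the function $h_\ell$ of the leaf of tooth $j$, we have
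$$H_j(t)=h_j(t-L_j+\eta)+H_{j-1}(t+\eta),\qquad H_j'(t)=h_j(t+L_j-\eta)+H_{j-1}(t-\eta).$$

The path $C_n$ is a round that visits every leaf except that of the handle. Replacing $C_j$ by $C_j'$ inside it gives another such round, and changes the gain by a translate of $H_j'-H_j$. Apply Lemma 4 with these two rounds in class 1, and with the tour of the handle as both rounds in class 2. This gives $\|H_j-H_j'\|_1\le8\varepsilon$, and hence $|\hat H_j-\hat H_j'|\le8\varepsilon$.

Taking Fourier transforms above and eliminating $\hat h_j$, we get
$$e^{i\omega(L_j-\eta)}\hat H_j-e^{-i\omega(L_j-\eta)}\hat H_j'=2i\sin(\omega L_j)\hat H_{j-1},$$
and (1) follows.

The claim about the support of $H_n$ is immediate. By the first part of Lemma 4, the leaf of the handle has probability at most $1/2+\varepsilon$. So $\int H_n=2m(C_n)\ge1-2\varepsilon$. ∎

We first consider exactly optimal strategies.

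**Theorem 7.** For every $n\ge3$ there is a tree with $n+2$ leaves on which, for $\alpha=\mu$, no attack strategy with window $(n-3)\mu$ is optimal.

**Proof.** Take a comb in which $L_1,\dots,L_n,\eta$ are linearly independent over the rationals and $\sum_jL_j>n-1$. Suppose a strategy with window $\tau\alpha$ has excess 0.

Let $\omega=k\pi/L_j$, where $k$ is a nonzero integer and $j\geq1$. By independence, $\sin(\omega(L_h-\eta))\ne0$ for all $h\ge1$. So (1) gives $\hat H_j(\omega)=0$, and then successively $\hat H_{j+1}(\omega)=\dots=\hat H_n(\omega)=0$. These zeros are distinct for distinct pairs $(k,j)$. The entire function $\hat H_n$ therefore has at least $(2R/\pi)\sum_jL_j-2n$ zeros in $|\omega|\le R$.

We also have $\hat H_n(0)\ge1$ and $|\hat H_n(\omega)|\le\hat H_n(0)e^{(\tau+2)|\operatorname{Im}\omega|}$. Jensen's formula gives
$$\frac{2R}\pi\sum_jL_j-O(\ln R)\le\frac1{2\pi}\int_0^{2\pi}\ln\frac{|\hat H_n(Re^{i\theta})|}{\hat H_n(0)}\,d\theta\le\frac{2R}\pi(\tau+2).$$
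Letting $R\to\infty$, we obtain $\tau>n-3$. ∎

For $n=6$ this is a tree with eight leaves on which no optimal strategy finishes all its attacks by time $4\mu$.

### 3.3 The Exponential Lower Bound

When $\varepsilon>0$, the zeros become small values, and we need a quantitative substitute for Jensen's formula. We use two classical facts (Boas, 1954, Theorems 6.2.4 and 11.1.2). Let $\Phi$ be entire of exponential type at most $s$, and suppose that $\|\Phi\|=\sup_{\mathbb R}|\Phi|$ is finite. Then $|\Phi(z)|\le e^{s|\operatorname{Im}z|}\|\Phi\|$ for all $z$, and $\|\Phi'\|\le s\|\Phi\|$.

**Lemma 8.** Let $s\ge2$ be an integer, $M=30s^2$ and $N=4sM$. If $H\ge0$ is integrable and vanishes outside $[-s+1,s-1]$, then
$$\max_{k=M,\dots,N}|\hat H(\pi k/M)|\ge\tfrac12e^{-\pi s}\int H.$$

**Proof.** We may assume $\int H=1$. The function
$$\Phi(z)=\left(\frac{\sin(z/(4s))}{z/(4s)}\right)^{4s}\int H(t)\cos\big(t\sqrt{z^2+\pi^2}\big)\,dt$$
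is even, entire, of exponential type at most $s$, and bounded on $\mathbb R$. Since $\Phi(i\pi)\ge1$, we have $\|\Phi\|\ge e^{-\pi s}$. For real $z\ge11s$ we have $|\Phi(z)|\le(4/11)^{4s}<e^{-4s}$. So $|\Phi|$ attains its supremum at some $z^*\in[0,11s]$.

Let $\zeta_k=\pi\sqrt{k^2/M^2-1}$ for $k=M,\dots,N$. Then $\zeta_M=0$ and $\zeta_N>11s$. By concavity, the largest gap between consecutive $\zeta_k$ is the first, which is at most $\pi\sqrt{3/M}<1/s$. Hence some $\zeta_k$ lies within $1/(2s)$ of $z^*$, and the bound on $\Phi'$ gives $|\Phi(\zeta_k)|\ge\|\Phi\|/2$. The lemma follows, because $|\Phi(\zeta_k)|\le|\hat H(\pi k/M)|$. ∎

**Theorem 9.** There is a constant $c>0$ with the following property. For every $\tau\ge1$ there is a tree with $O(\tau^3)$ leaves on which, for $\alpha=\mu$, every attack strategy with window $\tau\alpha$ has excess at least $c\,\tau^{-12}e^{-\pi\tau}$.

**Proof.** Let $s=\lceil\tau\rceil+3$, and let $M$ and $N$ be as in Lemma 8. Take the comb with
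$$n=N-M+1,\qquad L_j=\frac M{N+1-j}\quad(1\le j\le n),\qquad \eta=N^{-3}.$$
Consider a strategy with window $\tau\alpha$ and excess $\varepsilon$. Fix $\omega=\pi k/M$, where $k\in\{M,\dots,N\}$. Then $\pi N^{-3}\le\omega\eta\le N^{-2}$ and $\omega L_j=\pi k/(N+1-j)$. For each $j$ there are two cases.

(i) If $\omega L_j$ is a multiple of $\pi$, then $|\sin(\omega(L_j-\eta))|=\sin(\omega\eta)\ge2N^{-3}$. So (1) gives $|\hat H_j(\omega)|\le2N^3\varepsilon$.

(ii) Otherwise $|\sin(\omega L_j)|\ge\sin(\pi/N)\ge2/N$, and so
$$|\sin(\omega(L_j-\eta))|\ge\Big(1-\frac1{2N}\Big)|\sin(\omega L_j)|\ge\frac1N.$$
Then (1) gives $|\hat H_j(\omega)|\le(1-\frac1{2N})^{-1}|\hat H_{j-1}(\omega)|+4N\varepsilon$.

Case (i) occurs for $j=N+1-k$. We iterate from its last occurrence. Since $n\le N$ and $(1-\frac1{2N})^{-N}\le2$, we find $|\hat H_n(\omega)|\le4N^4\varepsilon$.

Lemma 8 now gives $4N^4\varepsilon\ge\frac12e^{-\pi s}(1-2\varepsilon)$. Thus $\varepsilon\ge e^{-\pi s}/(8N^4+2)$, where $N=120s^3$. ∎

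## 4 A Matching Attack Strategy

In Subsection 4.1 we give a way to bound the interception probability of an arbitrary patrol. We define the *band-limited attack strategy* in Subsection 4.2 and estimate its excess in Subsection 4.3.

Regard each $o_j$ as a node, and as the bottom of $E^j$. In this section, "arc" means an arc of one of $E^1,\dots,E^k$. For an arc $e$, let $a_e$ be the total length above its upper end, and let $b_e=a_e+\lambda(e)\le1$. A leaf arc has $a_e=0$, and the bottom arc of $E^j$ has $b_e=\lambda(E^j)$. We write $e'\succ e$ if $e'$ is immediately above $e$, so that $a_e=\sum_{e'\succ e}b_{e'}$.

### 4.1 Profile Systems

We begin with a property of subsets of the real line.

**Lemma 10.** Let $I\subset\mathbb R$ be compact and let $0\le a<b\le1$. For $x\in[a,b]$, put
$$I_x=I+[-(x-a),x-a],\qquad w_x(u)=\min\{2x,|I_x\cap W_u|\}.$$
Then $w_x(u)$ is continuous in $x$, and is locally Lipschitz in $x\in(a,b)$, uniformly in $u$. For each $x\in(a,b)$ there is a measurable $\nu_x:\mathbb R\to\{0,1,2\}$, vanishing whenever $W_u$ misses $I_x$, with the following properties.

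(i) For almost every $u$, the right derivative of $w_x(u)$ with respect to $x$ exists and is at least $\nu_x(u)$.

(ii) For every real $z$,
$$\int_{z-x}^{z+x}\nu_x(u)\,du\ \ge\ w_x(z-x)+w_x(z+x). \tag{2}$$

**Proof.** For $x>a$, the set $I_x$ is a finite union of disjoint closed intervals, and their number does not increase with $x$. Also, $I_x$ decreases to $I$ as $x\downarrow a$. This gives the continuity and Lipschitz claims. Fix $x\in(a,b)$ and define
$$R^-=\{u:I_x\cap(u-1,u+1-2x)=\emptyset\},\qquad R^+=\{u:I_x\cap(u-1+2x,u+1)=\emptyset\},$$
$$\nu_x=2-\mathbf 1_{R^-}-\mathbf 1_{R^+}.$$

For (i), discard the finitely many $u$ for which $u-1$ or $u+1$ is an endpoint of $I_x$. Then $|I_x\cap W_u|$ grows at rate $r$, where $r$ is the number of endpoints of $I_x$ in $W_u$. The right derivative of $w_x(u)$ is at least 2, unless $r\le1$ and $|I_x\cap W_u|\le2x<2$, in which case it equals $r$. In that case, if $r=0$ then $W_u$ misses $I_x$, so $u\in R^-\cap R^+$. If $r=1$, then $I_x\cap W_u$ is an interval of length at most $2x$ at one end of $W_u$, so $u\in R^-\cup R^+$. This proves (i).

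For (ii), let $Y=R^-\cap[z-x,z+x]$. If $Y$ is nonempty, the set $Y+(-1,1-2x)$ has measure at least $|Y|+2-2x$. It lies in $W_{z-x}$ and misses $I_x$. Therefore $|Y|\le2x-w_x(z-x)$, and this also holds if $Y$ is empty. Symmetrically, $|R^+\cap[z-x,z+x]|\le2x-w_x(z+x)$. Subtracting these two bounds from $4x$ gives (2). ∎

**Definition 11.** A *profile system* consists of a function $f(u)$, a function $f_\ell(u)$ for each leaf $\ell$ of $Q$, and a function $p_e(x,u)$ for each arc $e$, defined for $x\in[a_e,b_e]\setminus\{0\}$ and $u\in\mathbb R$. We require that:

(i) $p_e$ and $\partial_xp_e$ are continuous, and $p_e\ge0$ for $|u|\le\tau+3$;

(ii) $p_e(b_e,\cdot)=f$ if $e$ is a bottom arc, and $p_{e'}(b_{e'},\cdot)=p_e(a_e,\cdot)$ if $e'\succ e$;

(iii) $2x\,p_e(x,u)\to f_\ell(u)$ as $x\downarrow0$ if $e$ is the leaf arc of $\ell$.

The *attack measure* of the system is $f(u)\,d\lambda(y)\,du$ on $E^0\times[-\tau,\tau]$, together with $f_\ell(u)\,du$ on each $\{\ell\}\times[-\tau,\tau]$.

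Now fix a patrol $S$. For each leaf $\ell$, let $I_\ell=\{t\in[-\tau-1,\tau+1]:S(t)=\ell\}$. For $x\in[a_e,b_e]$, let $y$ be the point at distance $x-a_e$ below the upper end of $e$, and put
$$I_{e,x}=\bigcup_{\ell\text{ above }e}\big(I_\ell+[-d(y,\ell),d(y,\ell)]\big)\subseteq[-\tau-2,\tau+2].$$
At each time in $I_{e,x}$, the patrol is at $y$ or above it. At all but finitely many of these times, it is strictly closer than $y$ to some leaf above $e$. This is because only finitely many real numbers lie at a given positive distance from a compact set.

Lemma 10, applied with $I=I_{e,a_e}$, gives functions $w_{e,x}$ and $\nu_{e,x}$ that vanish for $|u|>\tau+3$. For $a_e<x<b_e$, define
$$D_e(x)=\int\big(\nu_{e,x}(u)\,p_e(x,u)+w_{e,x}(u)\,\partial_xp_e(x,u)\big)\,du.$$

**Lemma 12.** Suppose $D_e\ge-\xi_e$ for every arc $e$, where $\xi_e\ge0$ is bounded and measurable. Then the attacks intercepted by $S$ have attack measure at most
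$$2\int_{-\tau-3}^{\tau+3}f(u)\,du+\sum_e\int_{a_e}^{b_e}\xi_e(x)\,dx.$$

**Proof.** We follow the quantity $\Psi_e(x)=\int w_{e,x}(u)p_e(x,u)\,du$ from the leaves down to the local roots.

First let $e$ be the leaf arc of $\ell$. If $u$ is at distance less than 1 from $I_\ell$, then $w_{e,x}(u)=2x$ for all small $x$. By Fatou's lemma, $\liminf_{x\downarrow0}\Psi_e(x)$ is at least the measure of the attacks intercepted at $\ell$.

Next consider any arc. The function $\Psi_e$ is continuous on $[a_e,b_e]\setminus\{0\}$ and locally Lipschitz on $(a_e,b_e)$. By Lemma 10(i) and dominated convergence, its right derivative is at least $D_e$. So it falls by at most $\int\xi_e$ as $x$ increases from $a_e$ to $b_e$.

Now let $e$ be an arc that is not a leaf arc. The sets $I_{e',b_{e'}}$ with $e'\succ e$ have union $I_{e,a_e}$. They are disjoint up to finite sets, since they place the patrol in different branches. Hence $\sum_{e'\succ e}w_{e',b_{e'}}\le w_{e,a_e}$, and so $\sum_{e'\succ e}\Psi_{e'}(b_{e'})\le\Psi_e(a_e)$.

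Finally, let $\theta_j(u)$ be the time that $S$ spends in $E^j-\{o_j\}$ during $W_u$. The bottom arc $e$ of $E^j$ satisfies $w_{e,b_e}\le\theta_j$. Combining these facts, the measure intercepted at the leaves of $E^j$ is at most
$$\int_{-\tau-3}^{\tau+3}\theta_jf+\sum_{e\subseteq E^j}\int\xi_e .$$

Let $\theta_0(u)$ be the time spent in $E^0$ during $W_u$. Since $S$ is 1-Lipschitz, $\lambda(S(W_u)\cap E^0)\le\theta_0(u)$. So the measure intercepted in the core is at most $\int_{-\tau}^\tau\theta_0f$. The lemma follows from $\sum_{j=0}^k\theta_j\le2$. ∎

### 4.2 The Band-Limited Attack Strategy

For $0<x\le1$, let
$$\kappa_x(\omega)=\int_{-x}^xe^{i\omega t}dt=\frac{2\sin(\omega x)}\omega,$$
which is positive on $(-\pi,\pi)$. We assign a function $G_e$ to each arc by
$$G_e=\kappa_{b_e}\ \text{ for a bottom arc},\qquad G_{e'}=G_e\,\frac{\kappa_{b_{e'}}}{\kappa_{a_e}}\ \text{ for }e'\succ e. \tag{3}$$
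At $\omega=0$, this is the EBD rule, which splits mass among branches in proportion to their lengths.

Fix $\Omega\in(0,\pi)$ and $\gamma>0$, and let $B=(\tau+4)/\tanh\gamma$. For a continuous function $G$ on $[-\Omega,\Omega]$, put
$$\langle G\rangle(u)=\int_{-\pi/2}^{\pi/2}G(\Omega\sin\phi)\,\exp\big(\Omega B\cos\phi+i\Omega u\sin\phi\big)\,d\phi .$$
This is real when $G$ is real and even. Multiplying $G(\omega)$ by $e^{i\omega t}$ replaces $\langle G\rangle(u)$ by $\langle G\rangle(u+t)$. The function $\langle1\rangle$ is a variant of the Kaiser window.

**Definition 13 (band-limited attack strategy).** Let $f=\langle1\rangle$ and $p_e(x,\cdot)=\langle G_e/\kappa_x\rangle$. Let $f_\ell=\langle G_e\rangle$, where $e$ is the leaf arc of $\ell$. The band-limited attack strategy is the resulting attack measure, normalized to have total mass 1.

All the conditions of Definition 11 are immediate except nonnegativity. We now show that nonnegativity holds once $\tau$ exceeds a threshold that does not depend on the tree.

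Let $\mathcal G$ be the family of all functions $G/G(0)$ with $G=G_e/\kappa_x^r$, where $r\in\{1,2\}$, $0<x\le1$, and $e$ ranges over the arcs arising from all trees. Note that $1\in\mathcal G$. Let $U=\mathbb C\setminus\big((-\infty,-\pi]\cup[\pi,\infty)\big)$.

**Lemma 14.** There is a continuous function $Z$ on $U$ such that every $G\in\mathcal G$ has a holomorphic logarithm on $U$ that is real on the imaginary axis and satisfies $|\log G|\le Z$.

**Proof.** The domain $U$ is star-shaped about 0 and contains no zero of $\sin z/z$. So there is a holomorphic branch $\Lambda(z)=\log(\sin z/z)$ on $U$ with $\Lambda(0)=0$, and it is real on the imaginary axis. By (3), a member $G$ of $\mathcal G$ satisfies
$$\log G(\omega)=\sum_{e''\text{ strictly below }e}\big(\Lambda(\omega b_{e''})-\Lambda(\omega a_{e''})\big)+\Lambda(\omega b_e)-r\Lambda(\omega x).$$
The intervals $(a_{e''},b_{e''})$ in this sum are disjoint subintervals of $[0,1]$. We may therefore take
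$$Z(\omega)=\int_0^1|\omega\Lambda'(\omega t)|\,dt+3\max_{0\le t\le1}|\Lambda(\omega t)|.\qquad∎$$

**Lemma 15.** There are positive constants $\tau_0,c_1,c_2$, depending only on $\Omega$ and $\gamma$, such that for all $\tau\ge\tau_0$, $G\in\mathcal G$ and $|u|\le\tau+4$,
$$c_1\rho^{-1/2}e^\rho\le\langle G\rangle(u)\le c_2e^\rho,\qquad\text{where }\rho=\Omega\sqrt{B^2-u^2}.$$

**Proof.** All constants in this proof depend only on $\Omega$ and $\gamma$. Write $u=B\tanh\beta$, where $|\beta|\le\gamma$. Then $\rho=\Omega B/\cosh\beta$, which tends to infinity with $\tau$, uniformly in $u$. The exponent in the definition of $\langle G\rangle$ equals $\rho\cos(\phi-i\beta)$.

Choose $\phi_0\in(\pi/3,\pi/2)$ with $\cos\phi_0\cosh\gamma=1/2$. The map $\phi\mapsto\Omega\sin\phi$ sends both the real axis and the strip $|\operatorname{Re}\phi|<\pi/2$ into $U$. By Lemma 14, the functions $G(\Omega\sin\phi)$ are uniformly bounded on the real axis and on the rectangle $|\operatorname{Re}\phi|\le\phi_0$, $|\operatorname{Im}\phi|\le\gamma$. By Cauchy's estimates, they are uniformly Lipschitz on this rectangle. At $\phi=i\beta$ they are real and at least some constant $c>0$, again by Lemma 14.

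Deform the path of integration to the polygonal path through
$$-\pi/2,\quad-\phi_0,\quad-\phi_0+i\beta,\quad\phi_0+i\beta,\quad\phi_0,\quad\pi/2.$$
On every segment except the middle one, the exponent has real part
$$\rho\cos(\operatorname{Re}\phi)\cosh(\operatorname{Im}\phi-\beta)\le\rho/2.$$
Since $\langle G\rangle(u)$ is real, it follows that
$$\langle G\rangle(u)=\int_{-\phi_0}^{\phi_0}\operatorname{Re}G\big(\Omega\sin(t+i\beta)\big)\,e^{\rho\cos t}\,dt+O(e^{\rho/2}).$$
This gives the upper bound.

For the lower bound, there is a constant $\delta\in(0,\pi/3)$ such that the factor $\operatorname{Re}G$ is at least $c/2$ for $|t|\le\delta$. If $\rho\ge\delta^{-2}$, this range includes $|t|\le\rho^{-1/2}$, so it contributes at least $c\rho^{-1/2}e^{\rho-1/2}$. Everything else is $O(e^{\rho\cos\delta})$, which is negligible for large $\rho$. ∎

Thus the band-limited attack strategy is well defined on every tree when $\tau\ge\tau_0$.

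### 4.3 The Excess of the Band-Limited Attack Strategy

**Theorem 16.** For every $c<\pi$ there is a $\tau_c$ with the following property. For every tree, every attack duration $\alpha$ and every $\tau\ge\tau_c$, some attack strategy $\mathcal A$ with window $\tau\alpha$ satisfies
$$P(\mathcal A)\le v^*(1+e^{-c\tau}).$$

**Proof.** Choose $\Omega$ and $\gamma$ with $\Omega(1-1/\cosh\gamma)>c$. Let $\tau\ge\max\{\tau_0,3\}$, and let $\mathcal A$ be the band-limited attack strategy.

We first bound the measure intercepted by an arbitrary patrol. Fix $e$ and $x$, and let $q=\langle G_e/\kappa_x^2\rangle$. Since $\partial_x\kappa_x=e^{i\omega x}+e^{-i\omega x}$, we have
$$p_e(x,u)=\int_{-x}^xq(u+t)\,dt,\qquad\partial_xp_e(x,u)=-q(u+x)-q(u-x).$$
Therefore
$$D_e(x)=\int q(z)\left(\int_{z-x}^{z+x}\nu_{e,x}(u)\,du-w_{e,x}(z-x)-w_{e,x}(z+x)\right)dz.$$
The bracket is nonnegative by (2), and it vanishes for $|z|>\tau+4$. For $|z|\le\tau+4$, Lemma 15 gives $q(z)>0$. So $D_e\ge0$, and by Lemma 12 the intercepted measure is at most $2\int_{-\tau-3}^{\tau+3}f$.

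Next we bound the total measure from below. If $e$ is not a leaf arc, partition $[-a_e,a_e]$ into intervals of lengths $2b_{e'}$ for $e'\succ e$, and let $t_{e'}$ be their centers. Then $\kappa_{a_e}=\sum_{e'\succ e}e^{i\omega t_{e'}}\kappa_{b_{e'}}$. By (3),
$$G_e=\sum_{e'\succ e}e^{i\omega t_{e'}}G_{e'},\qquad |t_{e'}|+b_{e'}\le b_e.$$
Iterating from the bottom arc of $E^j$, we obtain numbers $t_\ell\in[-1,1]$ such that
$$\sum_{\ell\in E^j}f_\ell(u+t_\ell)=\int_{-\lambda(E^j)}^{\lambda(E^j)}f(u+t)\,dt.$$
Integrating over $|u|\le\tau-1$ and using nonnegativity gives
$$\sum_{\ell\in E^j}\int_{-\tau}^\tau f_\ell\ \ge\ 2\lambda(E^j)\int_{-\tau+2}^{\tau-2}f.$$
Since $\lambda(E^0)+2\lambda(E)=\mu+\lambda(E)$, the total measure is at least $(\mu+\lambda(E))\int_{-\tau+2}^{\tau-2}f$. Hence
$$P(\mathcal A)\le v^*\left(1+\frac{\int_{\tau-2\le|u|\le\tau+3}f}{\int_{|u|\le\tau-2}f}\right).$$

In the numerator, $\sqrt{B^2-u^2}=B/\cosh\gamma+O(1)$. On the part $|u|\le1$ of the denominator, $\sqrt{B^2-u^2}=B+O(1)$. By Lemma 15 with $G=1$, the ratio is
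$$O\big(\sqrt\tau\,e^{-\Omega B(1-1/\cosh\gamma)}\big),$$
with a constant that does not depend on the tree. As $B\ge\tau$, this is at most $e^{-c\tau}$ for large $\tau$. ∎

Since $v^*\le1$, Theorems 9 and 16 together give $\Delta(\tau)=e^{-(\pi+o(1))\tau}$.

## 5 Independent Start Times

We now consider strategies that, like the one of Bui and Lidbetter (2022), choose the time and the place independently. Here a single star gives both lower bounds.

**Proposition 17.** Let $Q$ be the star with two arcs of length 1 and four arcs of length $1/2$, and let $\alpha=2$. There is a constant $c>0$ such that for $\tau\ge1$, every strategy with window $\tau\alpha$ whose start time is independent of its location has excess at least $c/\tau^2$. If the start time is also uniform on $[0,\tau\alpha]$, the excess is at least $c/\tau$.

**Proof.** Here $v^*=1/4$. Let $\varepsilon$ be the excess, which we may assume is at most $1/16$. Take $O$ to be the center. Split the arcs into two classes, each with one long arc and two short arcs. In each class, let $\sigma_j$ tour the long arc and let $\sigma_j'$ tour the two short ones. Lemma 4 gives $\|g_{\sigma_j}-g_{\sigma_j'}\|_1\le8\varepsilon$.

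Choose a class of probability at least $1/2$. Let $m_0$ be the probability of its long arc, let $m_1,m_2$ be those of its short arcs, and put $m=m_1+m_2$. With $g(t)=\Pr(t\in W_u)$, independence gives
$$\int\big|m_0g(t)-m_1g(t-\tfrac12)-m_2g(t+\tfrac12)\big|\,dt\le8\varepsilon. \tag{4}$$
Since $\int g=2$, we get $|m_0-m|\le4\varepsilon$, and hence $m\ge1/8$.

The function $g$ vanishes for $|t|>\tau+1$. So for $\omega=1/(\tau+1)$ we have $|\hat g(\omega)|\ge2\cos1>1$, and (4) gives
$$|m_0-m_1e^{-i\omega/2}-m_2e^{i\omega/2}|\le8\varepsilon.$$
Taking real parts, we find $m(1-\cos(\omega/2))\le12\varepsilon$. This proves the first claim.

If $u$ is uniform, then $g(t)=(\tau+1-|t|)/(2\tau)$ for $\tau\le|t|\le\tau+1$. The range $|t|>\tau+1$ then contributes $m/(16\tau)$ to the integral in (4), which proves the second claim. ∎

The rate $\tau^{-2}$ is attained by keeping Bui and Lidbetter's distribution of locations and smoothing the distribution of the start time.

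**Proposition 18.** For $\tau\ge1$, we have $\Delta_{\rm ind}(\tau)=O(\tau^{-2})$ and $\Delta_{\rm unif}(\tau)\le3/\tau$.

**Proof.** Let $c_e=G_e(0)$, so that $0<c_e\le2$. For a continuous function $f\ge0$, the functions $p_e(x,u)=c_ef(u)/(2x)$ form a profile system, with $f_\ell=c_ef$ for the leaf arc $e$ of $\ell$. Its attack measure is a product measure of total mass $(\mu+\lambda(E))\int_{-\tau}^\tau f$. For any patrol,
$$D_e(x)=\frac{c_e}{2x}\int\Big(\nu_{e,x}-\frac{w_{e,x}}x\Big)f.$$
Multiplying (2) by $f(z)/(2x)$ and integrating gives
$$\int\nu_{e,x}(u)\left(\frac1{2x}\int_{-x}^xf(u+t)\,dt\right)du\ \ge\ \int w_{e,x}(u)\,\frac{f(u+x)+f(u-x)}{2x}\,du. \tag{5}$$
For $f=1$, this says $D_e\ge0$. Lemma 12 then recovers Bui and Lidbetter's bound $v^*(1+3/\tau)$.

Now take $f(u)=\max\{0,1-u^2/\tau^2\}^2$. Then $\int f=16\tau/15$, and
$$|f(u+t)+f(u-t)-2f(u)|\le8t^2/\tau^2.$$
Let $J_{e,x}$ be the set of $u$ for which $W_u$ meets $I_{e,x}$. The functions $\nu_{e,x}\le2$ and $w_{e,x}\le2x$ vanish outside it. So (5) gives
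$$D_e(x)\ge-\frac{c_e}{2x}\Big(\frac83+8\Big)\frac{x^2}{\tau^2}|J_{e,x}|\ge-\frac{11}{\tau^2}|J_{e,x}|.$$

Fix $u$, and consider the points $y$ corresponding to pairs $(e,x)$ with $u\in J_{e,x}$. At some time in $W_u$, the patrol is at or above such a point $y$. So either $y$ is visited during $W_u$, or $y$ lies on the path from $S(u)$ down to the local root of its subtree. These points therefore have total length at most $2+1$. Since $J_{e,x}\subseteq[-\tau-3,\tau+3]$, we get
$$\sum_e\int_{a_e}^{b_e}|J_{e,x}|\,dx\le3(2\tau+6).$$
By Lemma 12, the intercepted measure is at most $2\int f+O(1/\tau)$. Dividing by the total mass gives an interception probability of at most $v^*(1+O(\tau^{-2}))$. ∎

This completes the proof of Theorem 3.

## 6 Conclusion

The window of order $\alpha/\varepsilon$ used to prove the tree patrolling conjecture is best possible when the start time is uniform and independent of the location. An independent start time with a better distribution reduces it to order $\alpha/\sqrt\varepsilon$. Correlating time and place reduces it to $(1/\pi+o(1))\,\alpha\ln(1/\varepsilon)$, and no further in the worst case over trees. For exact optimality, no fixed multiple of $\mu$ suffices for all trees.

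We have not determined the $o(1)$ term. Our lower bound on $\Delta(\tau)$ is within a polynomial factor of $e^{-\pi\tau}$, and it would be interesting to know whether the same is true of $\Delta(\tau)$ itself. It would also be interesting to find the worst-case rate for networks with circuits.

## References

Alpern, S., Bui, T., Lidbetter, T. and Papadaki, K. (2022). Continuous patrolling games. *Operations Research* 70. arXiv:2008.07369.

Alpern, S., Lidbetter, T., Morton, A. and Papadaki, K. (2016). Patrolling a pipeline. In *Decision and Game Theory for Security (GameSec 2016)*. Springer.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bui, T. and Lidbetter, T. (2022). Optimal patrolling strategies for trees and complete networks. arXiv:2210.15045.

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proceedings of the IRE* 34.

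Gal, S. (1979). Search games with mobile and immobile hider. *SIAM Journal on Control and Optimization* 17.

Garrec, T. (2019). Continuous patrolling and hiding games. *European Journal of Operational Research* 277. arXiv:1612.04773.

Kaiser, J. F. and Schafer, R. W. (1980). On the use of the $I_0$-sinh window for spectrum analysis. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 28.

Lidbetter, T. (2020). Search and rescue in the face of uncertain threats. *European Journal of Operational Research* 285. arXiv:1902.05432.

van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *Journal of Applied Physics* 25.
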